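# Minimax lower bounds for the transition density of a bifurcating Markov chain: the cost of slow ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, in $L^2$ weighted by the invariant law, of the transition density of a bifurcating Markov chain from a generation of size $N$. The density belongs to a bounded class with $L^2$ bracketing entropy of order $\delta^{-\gamma}$, and no uniform bound is imposed on the ratio of the mean transition density to the invariant density. Suppose that the tagged chain is uniformly ergodic with rate $\alpha$, and put $\mathfrak e=\min\{1,\log_2(1/\alpha)\}$. For $\gamma\mathfrak e<2$, we prove that the minimax rate over the worst such class is $N^{-\mathfrak e/(2+\gamma\mathfrak e)}$, with an extra factor $(\log N)^{1/(2+\gamma)}$ at $\alpha=1/2$, and that least squares attains it. The lower bound holds even if the chain is stationary, the whole genealogy is observed and the tagged chain is known. We also find the exponent for geometrically ergodic chains whose Lyapunov function has a moment of order $q>1$. The phase transition then moves to $\alpha=2^{-(1-1/q)}$, where our bounds differ by a logarithmic factor.

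## 1. Introduction

We first fix the model and the notation. Earlier work and the new results are described in Sections 1.3 and 1.4.

### 1.1. The tree and the chain

Let $\mathbb G_m=\{0,1\}^m$, $\mathbb T_n=\bigcup_{m\le n}\mathbb G_m$ and $\mathbb T=\bigcup_m\mathbb G_m$. The daughters of $u\in\mathbb T$ are $u0$ and $u1$. Throughout, $n\geq1$ and $N=|\mathbb G_n|=2^n$.

A bifurcating Markov chain (BMC) with initial law $\nu$ and transition $\mathcal P$ is a family $(X_u)_{u\in\mathbb T}$ with the following properties. The root has law $\nu$, and the variables of generation $m$ are $\mathcal F_m$-measurable for some filtration $(\mathcal F_m)$. Given $\mathcal F_m$, the pairs $(X_{u0},X_{u1})$, $u\in\mathbb G_m$, are independent with laws $\mathcal P(X_u,\cdot)$.

### 1.2. The tagged chain and its ergodicity

Let $\mathcal Q$ be the average of the two marginals of $\mathcal P$. It is the transition of the tagged chain, which follows a random lineage. Writing $\mu_mg=2^{-m}\sum_{u\in\mathbb G_m}g(X_u)$, we have $\mathbb E\mu_mg=\nu\mathcal Q^mg$.

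**Assumption 1.1.** Let $\alpha\in(0,1)$, $q\in(1,\infty]$ and $R\ge1$. The kernel $\mathcal Q$ has an invariant probability $\mu$, and there is a measurable function $V\ge1$ such that, for all $x$, all $m\ge0$ and all bounded $g$,
$$|\mathcal Q^mg(x)-\mu g|\le V(x)\,\alpha^m\|g\|_\infty,\qquad \|V\|_{L^q(\nu\mathcal Q^m)}\le R .$$

Uniform ergodicity gives $q=\infty$, for any $\nu$. For a stationary chain, the second condition reads $\|V\|_{L^q(\mu)}\le R$.

**Remark 1.2.** The triangles $X_u^\vartriangle=(X_u,X_{u0},X_{u1})$ form a BMC for the filtration $(\mathcal F_{m+1})$. Its invariant law is $\mu^\vartriangle=\mu\otimes\mathcal P$, and we denote its empirical measures by $\mu_m^\vartriangle$. For $m\geq 1$,
$$(\mathcal Q^\vartriangle)^mh(x,y,z)=\tfrac12\big(\mathcal Q^{m-1}\mathcal Ph(y)+\mathcal Q^{m-1}\mathcal Ph(z)\big).$$
Hence this BMC satisfies Assumption 1.1 with the function $(V(y)+V(z))/\alpha$ and the constant $2R/\alpha$.

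### 1.3. Earlier work

The limit theory of BMCs starts with Guyon [10]. Deviation inequalities were obtained in [3, 4], and the central limit theorem changes regime at $\alpha=1/\sqrt2$ [2].

Bitseki Penda, Hoffmann and Olivier [4] estimate $\mathcal P$ at nearly minimax rates on a compact set where $\mu$ is bounded below. They assume uniform ergodicity with $\alpha<1/2$, and mention the extension of their deviation inequalities to Lyapunov conditions as a natural next step. Their lower bounds do not involve $\alpha$.

The closest work is that of Bitseki Penda [1], who studies least squares for a global loss and all $\alpha<1$. He assumes uniform ergodicity, a bracketing entropy of order $\delta^{-\gamma}$, and $\sup_{x,y}\mathcal Q(x,y)/\mu(y)<\infty$. With $\mathfrak e=\min\{1,\log_2(1/\alpha)\}$, Theorem 4.1 of [1] gives any rate slower than
$$N^{-(2\mathfrak e-1)/(2+\gamma)}.\tag{1}$$
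This deteriorates from $\alpha=1/2$ onwards and is void for $\alpha\ge1/\sqrt2$. No lower bound is given there.

For time series, the mixing rate can often be removed from the leading term, by using an empirical loss [12] or a hypercontractivity condition [15]. Trade-offs between entropy and polynomial mixing appear in [6, 7]. A lower bound based on an unvisited state of a Markov chain is used in [5].

### 1.4. Results

We determine what ergodicity and $L^2$ entropy alone allow. Under uniform ergodicity and for $\gamma\mathfrak e<2$, the minimax rate over the worst class is as follows.

| $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|
| $N^{-1/(2+\gamma)}$ | $(n/N)^{1/(2+\gamma)}$ | $N^{-\mathfrak e/(2+\gamma\mathfrak e)}$ |

Thus, for $\alpha>1/2$, the bound (1) can be improved polynomially, and under weaker assumptions. Under those assumptions, however, the phase transition at $1/2$ is real, and no estimator avoids it. If $V$ only has a moment of finite order $q$, every $\alpha>0$ costs a power of $N$.

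To our knowledge, these are the first minimax lower bounds for the transition density of a BMC whose exponent depends on the ergodicity rate. They concern models with no *uniform* bound on $\mathcal Q/\mu$; see Remark 4.6.

## 2. The least squares estimator

From now on $\mathcal P$ is a density on $\mathbb R^3$, except in Section 3, where the state space is arbitrary. The loss is
$$\|g-\mathcal P\|^2=\int(g-\mathcal P)^2\,d\bar\mu,\qquad \bar\mu=\mu(dx)\,dy\,dz .$$
Let $\mathcal G$ be a class of nonnegative functions on $\mathbb R^3$. Following [1], which adapts the method of [13], put
$$\Gamma_g(x,y,z)=\frac12\int g(x,y',z')^2\,dy'dz'-g(x,y,z),$$
$$\mathcal R(g)=\max\Big\{\|g\|_\infty,\ \sup_x\int g(x,y,z)\,dy\,dz\Big\}.$$
For $\lambda_n\geq0$, the estimator $\widehat{\mathcal P}$ is any measurable choice in $\mathcal G$ which minimizes $\mu_n^\vartriangle\Gamma_g+\lambda_n\mathcal R(g)^2$ up to an error $1/N$.

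We write $\mathcal H_B(\delta,\cdot,\cdot)$ for the logarithm of the smallest number of brackets of size $\delta$ that cover a class.

**Assumption 2.1.** We have $\mathcal P\in\mathcal G$ and $\sup_{g\in\mathcal G}\mathcal R(g)\le M$. Moreover, for some $A,\gamma>0$,
$$\mathcal H_B\big(\delta,\{\Gamma_g:g\in\mathcal G\},L^2(\mu^\vartriangle)\big)\le A\delta^{-\gamma},\qquad 0<\delta\le1 .$$

For $g,g'\in\mathcal G$, the Cauchy–Schwarz inequality gives
$$|\Gamma_g-\Gamma_{g'}|(x,y,z)\le M\|(g-g')(x,\cdot,\cdot)\|_{L^2(\mathbb R^2)}+|g-g'|(x,y,z).\tag{2}$$

**Remark 2.2.** By (2) and $\mathcal P\le M$, the entropy condition holds, with another $A$, as soon as $\mathcal H_B(\delta,\mathcal G,L^2(\bar\mu))\le A\delta^{-\gamma}$.

It also follows from the conditions used in [1]. These bound the entropies of $\mathcal G$ and of $\{\int g^2dy\,dz\}$ in the norms $\|\mathcal Q\mathcal Pg^2\|_\infty^{1/2}$ and $\|\mathcal Qg^2\|_\infty^{1/2}$. Since $\mu\mathcal Q=\mu$, those norms dominate the norms of $L^2(\mu^\vartriangle)$ and $L^2(\mu)$.

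## 3. Maximal inequalities

With $1/\infty=0$, set
$$\ell=\log_2\frac1\alpha,\qquad \alpha_q=2^{-(1-1/q)},\qquad 
\mathfrak e=\begin{cases}\ell&\text{if }\alpha\ge\alpha_q,\\[1mm] \dfrac{\ell}{\ell+1/q}&\text{if }\alpha\le\alpha_q.\end{cases}$$
For $q=\infty$ this is the exponent of Section 1.3. For $0<s\le1$, define
$$r(s)=\begin{cases}s^{\mathfrak e}&\text{if }\alpha\ne\alpha_q,\\ s^{\mathfrak e}\,(1+\mathfrak e\log(1/s))&\text{if }\alpha=\alpha_q,\end{cases}$$
and let $r(s)=1$ for $s>1$. The function $r$ is continuous and nondecreasing, and
$$r(s)\ge\max\{s,s^\ell\}\quad(s\le1),\qquad r(ts)\le t^{\mathfrak e}r(s)\quad(t\ge1).\tag{3}$$

For an independent sample, a class of cardinality $e^H$ enters Bernstein's inequality through $H/N$. For a BMC, this ratio is replaced by $r(H/N)$.

**Lemma 3.1.** *Suppose that Assumption 1.1 holds. Let $H\ge1$, and let $\mathcal H$ be a set of at most $e^H$ bounded functions. There is a random variable $Z\ge0$, with $\mathbb EZ\le C\,r(H/N)$, such that*
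$$|\mu_nh-\mu h|\le\|h\|_{L^2(\mu)}\sqrt Z+\|h\|_\infty Z\qquad\text{for all }h\in\mathcal H .$$
*The constant $C$ depends only on $(\alpha,q,R)$.*

Let $\psi_n\in(0,1]$ be the unique solution of
$$\psi_n^2=r(\psi_n^{-\gamma}/N).\tag{4}$$
Then $1/N\le\psi_n^{-\gamma}/N\le\psi_n^2$, and
$$\psi_n=N^{-\mathfrak e/(2+\gamma\mathfrak e)}\ \text{ if }\alpha\neq\alpha_q,\qquad \psi_n\asymp(nN^{-\mathfrak e})^{1/(2+\gamma\mathfrak e)}\ \text{ if }\alpha=\alpha_q .$$

**Theorem 3.2.** *Suppose that Assumption 1.1 holds and that $\gamma\mathfrak e<2$. Let $\mathcal H$ be a class of functions bounded by $B$, with $\mathcal H_B(\delta,\mathcal H,L^2(\mu))\le A\delta^{-\gamma}$ for $0<\delta\le1$. There is a random variable $Z\ge0$, with $\mathbb EZ\le C\psi_n^2$, such that*
$$|\mu_nh-\mu h|\le\|h\|_{L^2(\mu)}\sqrt Z+Z\qquad\text{for all }h\in\mathcal H .$$
*The constant $C$ depends only on $(\alpha,q,R,A,B,\gamma)$.*

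## 4. Study of the optimal rate

**Theorem 4.1.** *Under Assumptions 1.1 and 2.1, if $\gamma\mathfrak e<2$, then*
$$\mathbb E\|\widehat{\mathcal P}-\mathcal P\|^2\le C(\psi_n^2+\lambda_n),$$
*where $C$ depends only on $(\alpha,q,R,A,M,\gamma)$.*

One may take $\lambda_n=0$, so that neither $\alpha$ nor $q$ has to be known.

In the lower bounds, the chain is stationary ($\nu=\mu$). An *estimator* is then any measurable function of $(X_u^\vartriangle)_{u\in\mathbb T_n}$, and it may also depend on $\mathcal Q$ and $\mu$. We call *exceptional* the case where $q<\infty$ and $\alpha=\alpha_q$.

**Theorem 4.2.** *Let $\alpha\in(0,1)$, $q\in(1,\infty]$ and $\gamma>0$, with $(\alpha,q)$ not exceptional. There are constants $R,A,c>0$ and a countable class $\mathcal G$ of $C^\infty$ transition densities with the following properties.*

*(i) Every $\mathcal P\in\mathcal G$ satisfies Assumptions 1.1 and 2.1 with the constants $R$, $A$ and $M=8$. Moreover $\mathcal Q\le2$, $\mu\le2$ and $\sup\mathcal Q(x,y)/\mu(y)<\infty$, with the convention $0/0=0$.*

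*(ii) For all large $n$ and every estimator $\widetilde{\mathcal P}$,*
$$\sup_{\mathcal P\in\mathcal G}\ \mathbb P\big(\|\widetilde{\mathcal P}-\mathcal P\|\ge c\,\psi_n\big)\ge\frac14 .$$

*In the exceptional case, the same holds with $N^{-\mathfrak e/(2+\gamma\mathfrak e)}$ in place of $\psi_n$.*

The worst density in (ii) depends on $n$, whereas the result of [1] concerns a fixed density. The next theorem shows that, under Assumptions 1.1 and 2.1, fixing the density does not help.

**Theorem 4.3.** *Let $q=\infty$, $\alpha\in(0,1)$ and $\gamma>0$, and let $(\varepsilon_n)$ be a positive sequence tending to $0$. There is a class $\mathcal G$ of $C^\infty$ transition densities, sharing one kernel $\mathcal Q$ and satisfying Assumptions 1.1 and 2.1 with common constants, with the following property. For every sequence of estimators $(\widetilde{\mathcal P}_n)$, there is $\mathcal P\in\mathcal G$ under which $\|\widetilde{\mathcal P}_n-\mathcal P\|$ is not $\mathcal O_{\mathbb P}(\varepsilon_n\psi_n)$.*

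The function $r$ itself is the optimal rate for choosing among finitely many densities.

**Theorem 4.4.** *Let $D$ be an integer with $8\le D\le N$.*

*(i) Suppose that Assumption 1.1 holds, $\mathcal P\in\mathcal G$, $\sup_{\mathcal G}\mathcal R\le M$ and $|\mathcal G|\le2^D$. Then, for $\lambda_n=0$, we have $\mathbb E\|\widehat{\mathcal P}-\mathcal P\|^2\le C\,r(D/N)$, where $C=C(\alpha,q,R,M)$.*

*(ii) If $(\alpha,q)$ is not exceptional, there is a class of $2^D$ transition densities, bounded by $8$ and satisfying Assumption 1.1, over which every estimator has maximal risk $\mathbb E\|\widetilde{\mathcal P}-\mathcal P\|^2\ge c\,r(D/N)$. Here $R$ and $c>0$ depend only on $(\alpha,q)$.*

Since (i) is deduced from Lemma 3.1, the function $r$ in that lemma is optimal outside the exceptional case.

**Remark 4.5.** For $q=\infty$ and $\alpha>1/2$, the exponent $\mathfrak e/(2+\gamma\mathfrak e)$ exceeds the exponent in (1). For instance, $\alpha=1/\sqrt2$ and $\gamma=1$ give $N^{-1/5}$, where (1) gives nothing. It also exceeds $\mathfrak e/(2+\gamma)$, so the effect of dependence is not described by an effective sample size $N^{\mathfrak e}$.

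**Remark 4.6 (scope).** Each kernel of Theorem 4.2 satisfies the condition $\sup\mathcal Q/\mu<\infty$ of [1], but not uniformly. For the kernels used at generation $n$, the supremum is $\mathcal O(N)$. We make no claim about the optimal rate when this ratio has a fixed bound. In particular, the logarithm at $\alpha=1/2$ does not contradict [1].

Likewise, the entropy in Theorems 4.2 and 4.3 is measured in $L^2$, and not in the stronger norms of [1]. Some dependence on $\alpha$ survives in any norm. Indeed, for $\alpha>\alpha_q$, Theorem 4.4 with $D=8$ gives a squared risk of at least $c\,\alpha^n$ over a class of $256$ densities, which depends on $n$.

We do not determine the logarithmic factor in the exceptional case, and we give no upper bound for $\gamma\mathfrak e\ge2$.

## 5. The example

The chain moves between a hub and long corridors, each made of parallel lanes. A lineage chooses its lane when it enters a corridor. It keeps that lane until it reaches the exit or falls back to the hub. The unknown parameter can only be read at the exits.

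In the main case, the exits of a corridor of length $k$ carry an invariant mass of order $\alpha^k$. However, the lanes that are seen there were chosen $k$ generations earlier, in a population of order $N2^{-k}$. If there are many more lanes than that, most exits are never observed.

### 5.1. A discrete chain

Corridors are indexed by $j\ge j_0$. Corridor $j$ has length $k_j$, entrance probability $\pi_j$ and continuation probability $a$, as follows.

| Case | $k_j$ | $\pi_j$ | $a$ |
|---|---|---|---|
| (I) $\alpha\ge\alpha_q$ | $j$ | $\alpha$ | $\alpha$ |
| (II) $\alpha<\alpha_q$, $q<\infty$ | $j$ | $\alpha^{qj}$ | $1$ |
| (III) $\alpha<1/2$, $q=\infty$ | $1$ | $\alpha^j$ | $\alpha$ |

In case (II), choose $j_0\geq 1$ so that $j\pi_j\le\alpha^j$ for all $j\ge j_0$. Otherwise take $j_0=1$.

Let $p_j=4/(j+3)$ in case (I) when $\alpha=1/2$, and $p_j=1$ in all other situations. Put
$$m_j=\pi_ja^{k_j-1},\qquad s_j=\pi_j\,p_j\,2^{-k_j}.$$
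The sequence $(m_j)$ is geometric, and $(s_j)$ decreases to $0$ with $s_{j+1}/s_j$ bounded below. Inspection of each case gives
$$m_j\asymp r(s_j).\tag{5}$$
In the exceptional case, (5) holds with $s^{\mathfrak e}$ in place of $r(s)$. In that case, the proof of Theorem 4.2 is to be read with this substitution, including in (4).

Fix integers $D_j\ge1$ and weights $w_j\ge0$ with $\sum_jw_j\le1$. Corridor $j$ is *open* if $w_j>0$. We write $\mathbf 1_j$ for the weight vector with $w_j=1$. In case (II), only these vectors are used.

The states are the hub $o$ and the triples $(j,i,d)$, with position $1\le i\le k_j$ and lane $1\le d\le D_j$. The states $(j,k_j,d)$ are the *exits*. Define a transition matrix $K$ by
$$K\big(o,(j,1,d)\big)=\frac{w_j\pi_j}{D_j},\qquad K\big((j,i,d),(j,i+1,d)\big)=a\quad\text{if }w_j>0,\ i<k_j,$$
all the remaining mass of each row being sent to $o$. Its invariant law $\varpi$ satisfies
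$$\varpi(j,i,d)=\varpi(o)\,\frac{w_j\pi_ja^{i-1}}{D_j},\qquad \varpi(o)\ge1-\alpha.\tag{6}$$
In cases (I) and (III), the inequality follows from $K(\cdot,o)\ge1-\alpha$. In case (II), it follows from $\varpi(o)=(1+j\pi_j)^{-1}$.

### 5.2. The transition densities

Enumerate the states by $\mathbb N$, with $o=0$, and give the state $\xi$ the cell $I_\xi=[2\xi,2\xi+1]$. Let $\phi\le2$ be a smooth probability density supported in $[0,1]$ and symmetric about $1/2$. Put
$$\phi_\xi=\phi(\cdot-2\xi),\qquad \zeta(y)=(2y-1)\phi(y),\qquad f_\xi=\sum_{\xi'}K(\xi,\xi')\phi_{\xi'} .$$
Then $|\zeta|\le\phi$ and $\int\zeta=0$. Let $(\chi_\xi)$ be a smooth, locally finite partition of unity on $\mathbb R$ with $\chi_\xi=1$ on $I_\xi$.

Let $\theta_\xi\in\{0,1\}$ be arbitrary at the exits of open corridors, and zero elsewhere. Define
$$\mathcal P_{w,\theta}(x,y,z)=\sum_\xi\chi_\xi(x)\big(f_\xi(y)f_\xi(z)+\theta_\xi\,\zeta(y)\zeta(z)\big).$$
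Since $f_\xi=\phi$ at an exit, this is a smooth transition density bounded by $8$. The parameter $\theta$ affects only the dependence between sisters:
$$\mathcal Q(x,y)=\sum_\xi\chi_\xi(x)f_\xi(y)\le2,\qquad \mu=\sum_\xi\varpi(\xi)\phi_\xi\le2 .$$

When $\nu=\mu$, each $X_u$ lies in a cell $I_{\xi_u}$. For every $\theta$, the family $(\xi_u)$ is a stationary BMC in which the two daughters of $u$ are conditionally independent with law $K(\xi_u,\cdot)$.

**Lemma 5.1.** *With $\nu=\mu$, the density $\mathcal P_{w,\theta}$ satisfies Assumption 1.1 with a constant $R$ depending only on $(\alpha,q)$.*

**Lemma 5.2.** *Suppose that $w_j>0$ and $D_j\ge4+16Ns_j$. Draw the $\theta_\xi$ at the exits of open corridors independently and uniformly in $\{0,1\}$. Then, for every estimator, under the joint law of $\theta$ and the data,*
$$\mathbb P\big(\|\widetilde{\mathcal P}-\mathcal P_{w,\theta}\|^2\ge c_0\,w_jm_j\big)\ge\frac14,\qquad c_0=\frac{(1-\alpha)\|\zeta\|_{L^2(\mathbb R)}^4}{16}.$$

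## 6. Appendix

The constants $c,C>0$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

### 6.1. Proof of Theorem 4.1

Put $L_g=\Gamma_g-\Gamma_{\mathcal P}$. Expanding the square and using (2), we obtain
$$\mu^\vartriangle L_g=\tfrac12\|g-\mathcal P\|^2,\qquad \|L_g\|_{L^2(\mu^\vartriangle)}\le(M+\sqrt M)\|g-\mathcal P\|,\qquad |L_g|\le M^2+M .$$
The definition of $\widehat{\mathcal P}$ gives $\mu_n^\vartriangle L_{\widehat{\mathcal P}}\le M^2\lambda_n+1/N$. By Remark 1.2, Theorem 3.2 applies to the triangles and to the class $\{L_g\}$. Hence
$$\tfrac12\|\widehat{\mathcal P}-\mathcal P\|^2\le M^2\lambda_n+\frac1N+(M+\sqrt M)\|\widehat{\mathcal P}-\mathcal P\|\sqrt Z+Z .$$
It follows that $\|\widehat{\mathcal P}-\mathcal P\|^2\le C(\lambda_n+1/N+Z)$. Take expectations and use $1/N\le\psi_n^2$. ∎

### 6.2. Proof of Theorem 4.2

Take $D_j=\lceil m_j^{-\gamma/2}\rceil$. Let $\mathcal G_j$ be the set of the $2^{D_j}$ densities $\mathcal P_{\mathbf 1_j,\theta}$, and let $\mathcal G=\bigcup_j\mathcal G_j$.

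**Proof of (i).** Fix $\mathcal P\in\mathcal G_j$. Assumption 1.1 is given by Lemma 5.1. By (6), every state that can be entered has invariant mass at least $(1-\alpha)m_j/D_j$. Therefore
$$\sup_{x,y}\frac{\mathcal Q(x,y)}{\mu(y)}\le\frac{D_j}{(1-\alpha)m_j}.\tag{7}$$

By Remark 2.2, it remains to bound the bracketing entropy of the whole class $\mathcal G$ in $L^2(\bar\mu)$, uniformly in $j$. For $x$ outside the hub cell and the cells of corridor $j$, we use the bracket $[0,8]$, which costs nothing.

The members of $\mathcal G_j$ differ only on the exit cells, whose total mass is at most $m_j$. So $\mathcal G_j$ lies in a single bracket of size $C_1\sqrt{m_j}$. If $\delta<C_1\sqrt{m_j}$, we use instead one bracket for each element. The entropy is then $D_j\log2\le C\delta^{-\gamma}$.

Now let $i\ne j$. Every member of $\mathcal G_i$ equals $\phi\otimes\phi$ on the cells of corridor $j$. On the hub cell it equals $F_i=f^{(i)}\otimes f^{(i)}$, where
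$$f^{(i)}=(1-\pi_i)\phi+\frac{\pi_i}{D_i}\sum_{d=1}^{D_i}\phi_{(i,1,d)} .$$
The last term has $L^2$ norm at most $\sqrt{2/D_i}$. Hence $f^{(i)}$ converges geometrically fast in $L^2(\mathbb R)$, to $(1-\alpha)\phi$ in case (I) and to $\phi$ otherwise. Consequently $F_i$ converges geometrically fast in $L^2(\mathbb R^2)$ to some $F_\infty$.

All the $F_i$ with $i\ge i_0$ lie in the bracket $F_\infty\pm\sum_{i\ge i_0}|F_i-F_\infty|$. Its size is at most $\delta$ for some $i_0\le C(1+\log(1/\delta))$. Each remaining index $i\neq j$ needs one bracket, of size zero. Thus $\bigcup_{i\neq j}\mathcal G_i$ is covered by $C(1+\log(1/\delta))$ brackets, and (i) follows.

**Proof of (ii).** For a constant $\eta\in(0,1)$ to be chosen, let $j(n)$ be the smallest $j\ge j_0$ such that $m_j\le\eta\psi_n^2$. For large $n$ and $j=j(n)$, we have $m_j\ge c\eta\psi_n^2$.

By (5) and (4),
$$r(s_j)\le Cm_j\le C\eta\,r(\psi_n^{-\gamma}/N).$$
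If $C\eta<1$, the monotonicity of $r$ gives $Ns_j\le\psi_n^{-\gamma}$. If moreover $\eta^{-\gamma/2}\ge20$, then
$$D_j\ge\eta^{-\gamma/2}\psi_n^{-\gamma}\ge20\,\psi_n^{-\gamma}\ge4+16Ns_j .\tag{8}$$
Lemma 5.2 with $w=\mathbf 1_j$ now proves (ii).

For this $j$, the bound (7) is at most $C\psi_n^{-2-\gamma}\le CN$, as stated in Remark 4.6. ∎

### 6.3. Proof of Theorem 4.3

We are in case (I) or (III). Keep $D_j$ and $j(n)$ as in Section 6.2. Choose large integers $n_1<n_2<\cdots$ such that $\varepsilon_{n_i}\le2^{-i}$ and the $j(n_i)$ are distinct. Put $w_{j(n_i)}=2^{-i}$ and close the other corridors. Let $\mathcal G$ consist of all the $\mathcal P_{w,\theta}$. Assumption 1.1 holds by Lemma 5.1.

To bracket $\mathcal G$, specify $\theta$ in the corridors with $m_j>\delta^2$, and let it vary freely in the others. Since $(m_j)$ is geometric,
$$\sum_{j:\,m_j>\delta^2}D_j\le C\delta^{-\gamma},\qquad \sum_{j:\,m_j\le\delta^2}m_j\le C\delta^2 .$$
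We thus obtain at most $\exp(C\delta^{-\gamma})$ brackets of size $C\delta$ in $L^2(\bar\mu)$. So Assumption 2.1 holds.

Put
$$h_i(\theta)=\mathbb P_\theta\big(\|\widetilde{\mathcal P}_{n_i}-\mathcal P_{w,\theta}\|^2\ge c\,2^{-i}\psi_{n_i}^2\big).$$
By (8) and Lemma 5.2, if $c$ is small enough, each $h_i$ has mean at least $1/4$ under the uniform product prior. By the reverse Fatou lemma, some $\theta$ satisfies $\limsup_ih_i(\theta)\ge1/4$. Since $2^{-i}/\varepsilon_{n_i}^2\to\infty$, the error under this $\theta$ is not $\mathcal O_{\mathbb P}(\varepsilon_n\psi_n)$. ∎

### 6.4. Proof of Theorem 4.4

For (i), repeat Section 6.1 with Lemma 3.1 and $H=D$ in place of Theorem 3.2, and use $1/N\le r(D/N)$.

For (ii), take all the $D_j$ equal to $D$. Let $j$ be the smallest index with $s_j\le D/(32N)$. Then $4+16Ns_j\le D$ and $s_j\ge cD/N$. By (5) and (3), $m_j\ge c\,r(D/N)$. Apply Lemmas 5.1 and 5.2 with $w=\mathbf 1_j$. ∎

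### 6.5. Proof of Lemma 5.1

Let $\|\cdot\|_1$ denote the total variation norm, which is at most $2$ for a difference of probabilities. For $m\ge1$,
$$\|\mathcal Q^m(x,\cdot)-\mu\|_1\le\sum_\xi\chi_\xi(x)\,\|K^m(\xi,\cdot)-\varpi\|_1 .$$
In cases (I) and (III), the minorization $K(\cdot,o)\ge1-\alpha$ gives $\|K^m(\xi,\cdot)-\varpi\|_1\le2\alpha^m$. We take $V=2$.

Consider case (II), with $w=\mathbf 1_j$. From $\xi$, the chain reaches $o$ after a deterministic number $t(\xi)\le j$ of steps, with $t(o)=0$. It then leaves $o$ with probability $\pi_j$ at each step. Hence
$$K^j(\xi,o)\ge1-j\pi_j\ge1-\alpha^j\qquad\text{for all }\xi,$$
so $K^j$ contracts differences of probabilities by the factor $\alpha^j$. Also $\|\delta_o-\varpi\|_1\le2j\pi_j\le2\alpha^j$. Therefore
$$\|K^m(o,\cdot)-\varpi\|_1\le2\alpha^{j(1+\lfloor m/j\rfloor)}\le2\alpha^m .$$
It follows that $\|K^m(\xi,\cdot)-\varpi\|_1\le2\alpha^{m-t(\xi)}$, this bound being trivial for $m<t(\xi)$.

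Take $V=2\sum_\xi\chi_\xi\,\alpha^{-t(\xi)}$. Since $V\geq2$, this also covers $m=0$. By (6),
$$\mu V^q\le2^q\Big(1+\alpha^{qj}\sum_{t=1}^j\alpha^{-qt}\Big)\le2^q\Big(1+\frac1{1-\alpha^q}\Big).\qquad∎$$

### 6.6. Proof of Lemma 5.2

Call an exit $\xi$ of corridor $j$ *seen* if $\xi_u=\xi$ for some $u\in\mathbb T_n$.

**Number of seen exits.** Suppose that $\xi_u=(j,k_j,d)$ with $u\in\mathbb T_n$. If $u$ belongs to a generation smaller than $k_j-1$, then the root lies in lane $d$ of corridor $j$. This accounts for at most one exit. Otherwise, the ancestor of $u$ that lived $k_j-1$ generations earlier is in state $(j,1,d)$. This ancestor belongs to $\mathbb T_{n-k_j+1}$, which has at most $4N2^{-k_j}$ elements.

By stationarity and (6), a given individual is in position $1$ of corridor $j$ with probability at most $\pi_j$. Given this event, its descendants that stay in its lane form a Galton–Watson process with $\mathrm{Bin}(2,a)$ offspring.

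This process survives $k_j-1$ generations with probability at most $p_j$. Only case (I) with $a=1/2$ needs an argument, which is Kolmogorov's estimate. The survival probabilities satisfy $y_0=1$ and $y_{i+1}=y_i-y_i^2/4$. Hence $1/y_{i+1}\ge1/y_i+1/4$, and $y_{j-1}\le4/(j+3)$.

The expected number of seen exits is therefore at most $1+4Ns_j\le D_j/4$. By Markov's inequality, the set $U$ of unseen exits of corridor $j$ satisfies $\mathbb P(|U|\ge D_j/2)\ge1/2$.

**Reduction to guessing.** We use Assouad's classical reduction. The likelihood is $\mu(X_\emptyset)\prod_{u\in\mathbb T_n}\mathcal P_{w,\theta}(X_u^\vartriangle)$, and it does not involve $(\theta_\xi)_{\xi\in U}$. Given the data, these bits are thus independent and uniform.

For an exit $\xi$ of corridor $j$, the restriction of $\mathcal P_{w,\theta}$ to $I_\xi\times\mathbb R^2$ takes one of two values, according to $\theta_\xi$. Their squared distance in $L^2(\bar\mu)$ is
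$$\varpi(\xi)\|\zeta\|_{L^2(\mathbb R)}^4\ge16c_0\,w_jm_j/D_j .$$
Let $\widetilde\theta_\xi$ index the value closer to $\widetilde{\mathcal P}$. If $\widetilde\theta_\xi\ne\theta_\xi$, the triangle inequality shows that this cell contributes at least $4c_0w_jm_j/D_j$ to the loss.

Given the data, the number of errors in $U$ has law $\mathrm{Bin}(|U|,1/2)$. It is at least $|U|/2$ with probability at least $1/2$. So, with probability at least $1/4$, there are at least $D_j/4$ errors, and the loss is at least $c_0w_jm_j$. ∎

### 6.7. Proof of Theorem 3.2

We use Ossiander's chaining with adaptive truncation [11], arranged as in [14, Lemma 19.34], with thresholds adapted to $r$. By scaling, assume that $B=1$. Put $\beta=\gamma\mathfrak e/2<1$ and
$$\epsilon_i=2^{-i}\psi_n,\qquad \rho_i=4^{i\beta}\psi_n^2,\qquad \tau_i=\frac{2\epsilon_i}{\sqrt{\rho_i}},\qquad \omega_i=\epsilon_i\sqrt{\rho_i}=2^{-i(1-\beta)}\psi_n^2 .$$
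Note that $\tau_0=2$. Fix $S\ge1$ such that $\epsilon_S\le\psi_n^2$.

Assign to each $h$ one bracket of size $\epsilon_i$ for each $i\le S$. Group together, at level $i$, the functions with the same brackets at levels $0,\dots,i$. This gives nested partitions of $\mathcal H$, the $i$-th having at most $\exp(C\epsilon_i^{-\gamma})$ parts. By (3) and (4),
$$r(C\epsilon_i^{-\gamma}/N)\le C'\rho_i.\tag{9}$$

Let $h_i$ be a fixed element of the level-$i$ part containing $h$. Let $\Delta_i$ be the pointwise minimum of $2$ and the widths of the brackets of $h$ at levels $0,\dots,i$. Then $\Delta_i\le\Delta_{i-1}$ and $\|\Delta_i\|_{L^2(\mu)}\le\epsilon_i$. Any two members of the part differ by at most $\Delta_i$.

Define pointwise $T=\min\{i\ge1:\Delta_i>\tau_i\}\wedge S$. Then
$$h-h_0=\sum_{i=1}^S(h_i-h_{i-1})\mathbf 1_{\{T\ge i\}}+\sum_{i=1}^S(h-h_i)\mathbf 1_{\{T=i\}}.\tag{10}$$
Put $G_i=(h_i-h_{i-1})\mathbf 1_{\{T\ge i\}}$ and $E_i=\Delta_i\mathbf 1_{\{T=i\}}$. These functions depend on $h$ only through its level-$i$ part. Both are dominated by $\Delta_{i-1}\mathbf 1_{\{T\ge i\}}$. So they are bounded by $\tau_{i-1}$, and their $L^2(\mu)$ norms are at most $2\epsilon_i$. Lemma 3.1 and (9) give
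$$\mathbb E\max_h\big(|(\mu_n-\mu)G_i|+|(\mu_n-\mu)E_i|\big)\le C(\epsilon_i\sqrt{\rho_i}+\tau_{i-1}\rho_i)\le C\omega_i .$$

The $i$-th term of the second sum in (10) is dominated by $E_i$. Its deviation is therefore at most $|(\mu_n-\mu)E_i|+2\mu E_i$. Moreover,
$$\mu E_i\le\epsilon_i^2/\tau_i=\omega_i/2\quad(i<S),\qquad \mu E_S\le\epsilon_S\le\psi_n^2 .$$
Since $\sum_i\omega_i\le C\psi_n^2$, there is a random variable $W$, with $\mathbb EW\le C\psi_n^2$, such that $|(\mu_n-\mu)(h-h_0)|\le W$ for all $h$.

Finally, apply Lemma 3.1 to the functions $h_0$. It gives $Z_0$, with $\mathbb EZ_0\le C\psi_n^2$, such that
$$|(\mu_n-\mu)h_0|\le(\|h\|_{L^2(\mu)}+\psi_n)\sqrt{Z_0}+Z_0 .$$
The theorem holds with $Z=W+2Z_0+\psi_n^2$. ∎

### 6.8. Proof of Lemma 3.1

We use the decomposition over generations of [3, 4] and an exponential supermartingale of Freedman's type [9]. The additional step is a truncation whose remainder does not depend on the test function. It plays a role similar to that of the quantile truncation for mixing sequences in [8].

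By homogeneity, assume that $\|h\|_\infty=1$ for all $h\in\mathcal H$. Put $s=H/N$ and $\rho=r(s)$. If $s\geq1$, take $Z=2$. From now on, $s<1$.

**Step 1: truncation.** Let $b_0,\dots,b_{n-1}\ge0$ be numbers to be chosen in Step 3. Set
$$t_j=\min\{2,V\alpha^j\},\qquad e_j=(t_j-b_j)_+ .$$
For $|g|\le1$, put $g_j=\mathcal Q^jg-\mu g$ and $g_j'=g_j\min\{1,b_j/t_j\}$.

The measure $|\mathcal Q^j(x,\cdot)-\mu|$ has mass at most $t_j(x)$ and is dominated by $\mathcal Q^j(x,\cdot)+\mu$. Hence $|g_j|\le t_j$ and, by the Cauchy–Schwarz inequality, $g_j^2\le t_j(\mathcal Q^jg^2+\mu g^2)$. It follows that
$$|g_j'|\le b_j,\qquad |g_j-g_j'|\le e_j,\qquad (g_j')^2\le b_j(\mathcal Q^jg^2+\mu g^2).\tag{11}$$

Define
$$A_j(g)=\mu_{n-j}\mathcal Q^jg,\qquad d_j(g)=(\mu_{n-j}-\mu_{n-j-1}\mathcal Q)\,g_j' .$$
We have $A_0(g)=\mu_ng$, $A_n(g)-\mu g=g_n(X_\emptyset)$ and $A_j(g)-A_{j+1}(g)=(\mu_{n-j}-\mu_{n-j-1}\mathcal Q)g_j$. Therefore
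$$A^*(g):=\max_{0\le i\le n}|A_i(g)-\mu g|\le\Xi+\max_{0\le i\le n}\Big|\sum_{j=i}^{n-1}d_j(g)\Big|,\tag{12}$$
where
$$\Xi=t_n(X_\emptyset)+\sum_{j<n}(\mu_{n-j}+\mu_{n-j-1}\mathcal Q)\,e_j$$
does not depend on $g$.

**Step 2: the martingale.** Put $v_j=2^{j+2}b_j/N$ and $v=1/N+\sum_{j<n}v_j$. Fix $h\in\mathcal H$, let $\sigma^2=\mu h^2$, and let $g\in\{h,h^2\}$, so that $g^2\le h^2$.

Given $\mathcal F_{n-j-1}$, the variable $d_j(g)$ is the sum over $u\in\mathbb G_{n-j-1}$ of the independent centered variables
$$\frac{2^{j+1}}N\Big(\frac{g_j'(X_{u0})+g_j'(X_{u1})}2-\mathcal Qg_j'(X_u)\Big).$$
By (11), each of them is bounded by $v_j$, and their conditional variances add up to at most $v_j(A_{j+1}(h^2)+\sigma^2)$. Recall that $e^x\le1+x+x^2$ for $|x|\le1$. Thus, for $0<\lambda\le1/v$ and either sign,
$$\exp\Big(\pm\lambda\sum_{j=i}^{n-1}d_j(g)-\lambda^2\sum_{j=i}^{n-1}v_j\big(A_{j+1}(h^2)+\sigma^2\big)\Big),\qquad i=n,n-1,\dots,0,$$
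is a supermartingale starting from $1$.

We use $\lambda=1/(2v)$ for $g=h^2$. For $g=h$ we use $\lambda=\vartheta/v$, where $\vartheta=\sqrt\rho/(\sigma+\sqrt\rho)\in(0,1]$.

Let $Y\ge0$ be the maximum of the exponents above, over $i$, $h$, $g$ and the sign. The maximal inequality for nonnegative supermartingales gives $\mathbb P(Y>y)\le4e^{H-y}$. Hence $\mathbb EY^2\le CH^2$. By (12), for both choices of $g$,
$$A^*(g)\le\Xi+\lambda v\big(A^*(h^2)+2\sigma^2\big)+Y/\lambda .$$
For $g=h^2$, this yields $A^*(h^2)\le2\Xi+2\sigma^2+4vY$. Inserting this bound in the inequality for $g=h$, we obtain
$$|\mu_nh-\mu h|\le3\Xi+5vY+\sigma\Big(4\sqrt\rho+\frac{vY}{\sqrt\rho}\Big).$$
So the inequality of the lemma holds with
$$Z=3\Xi+5vY+\big(4\sqrt\rho+vY/\sqrt\rho\big)^2 .$$
To get $\mathbb EZ\le C\rho$, it remains to choose the $b_j$ so that $\mathbb E\Xi+vH\le C\rho$.

**Step 3: choice of the truncation levels.** With $u_j=2^js$, we have
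$$\mathbb E\Xi+vH\le R\alpha^n+s+\sum_{j<n}\big(2\,\nu\mathcal Q^{n-j}e_j+4u_jb_j\big).$$
Since $s\ge1/N$, (3) gives $\alpha^n\le s^\ell\le\rho$ and $s\le\rho$. For the $j$-th summand, three choices are available.

- The choice $b_j=2$ gives $8u_j$.
- The choice $b_j=0$ gives at most $2R\alpha^j$.
- The choice $b_j=R\alpha^ju_j^{-1/q}$ gives at most $6R\alpha^ju_j^{1-1/q}$. For $q<\infty$, this follows from $e_j\le(V\alpha^j)^qb_j^{1-q}$. For $q=\infty$, we have $e_j=0$ almost everywhere for $\nu\mathcal Q^{n-j}$.

Let $J=\log_2(1/s)$. With the second choice, the indices $j>J$ contribute at most $C\alpha^J=Cs^\ell\le C\rho$. For the indices $j\le J$, observe that
$$\alpha^ju_j^{1-1/q}=s^{1-1/q}(\alpha/\alpha_q)^j.\tag{13}$$

If $\alpha>\alpha_q$, the terms (13) increase geometrically. Their sum over $j\le J$ is at most $C\alpha^J=C\rho$.

If $\alpha=\alpha_q$, they are all equal to $s^{\mathfrak e}$. Their sum is at most $(J+1)s^{\mathfrak e}\le C\rho$.

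If $\alpha<\alpha_q$, let $J'=J/(1+\ell q)$, with $J'=0$ when $q=\infty$. At $j=J'$, both $u_j$ and (13) equal $s^{\mathfrak e}$. We use the first choice for $j\le J'$ and the third for $J'<j\le J$. Both sums are geometric and at most $Cs^{\mathfrak e}=C\rho$. ∎
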